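\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\Si}{\Sigma}
\newcommand{\Ga}{\Gamma}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\sloppy

\title{Real-Time Secure Gaussian Control and Wyner's Common Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the amount of secret key needed to run a feedback controller over a public channel. Several agents observe independent Gaussian processes. They must reproduce a given causal linear controller with nondegenerate Gaussian noise, while their messages remain nearly independent of the entire trajectory. If public communication is unrestricted, the key length required is Wyner's common information of the local trajectories, up to a term sublinear in the horizon. This is attained in a single run, without coding delay or interaction. An exponential strong converse holds even for interactive protocols that know the future. When the controller may be chosen, linear Gaussian designs are optimal to the same accuracy for the tradeoff between key, quadratic cost and the eavesdropper's log-loss. For a single loop whose sensor knows the past controls, we include the communication rate in this tradeoff, exactly in the limit of many parallel plants. If such a loop is time-invariant, fully observed and stable, its key rate is a spectral integral plus the log-magnitudes of the unstable poles of the plant.
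\end{abstract}

\section{Introduction}

The rate-distortion theory of secrecy systems goes back to Yamamoto \cite{yam}, and was developed by Schieler and Cuff \cite{rdss}. Their eavesdropper intercepts the message and also learns the past behavior of the system. Suppose that both the source $X$ and the reconstruction $Y$ are disclosed in this way. The message can be made useless to her if the communication rate $R$ and the key rate $R_0$ satisfy
\begin{equation}
R\ge I(X;V),\qquad R_0\ge I(X,Y;V)\label{static}
\end{equation}
for some Markov chain $X-V-Y$. The same region describes channel synthesis over a public link \cite{dcs}. Its least key rate is Wyner's common information \cite{wyner}; see also \cite{winter}.

Satpathy and Cuff \cite{sc} evaluated \eqref{static} for Gaussian vectors, and showed that $V$ may be taken Gaussian. Their motive was secure control. They hoped that an encrypted feedback link could be analyzed as a Gaussian channel, as had been done for links without secrecy \cite{tsm}.

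Three obstacles separate \eqref{static} from a control problem. The codes behind it read a long block before acting, whereas a controller must act at once. They assume independent symbols, whereas a plant produces one trajectory, possibly with unstable dynamics. Finally, a network has many agents that both sense and act, and these agents can hold a conversation. Such features usually matter. Without secrecy, the Gaussian lower bound on communication \cite{tem} is known to be attained by a single plant only up to an additive term per step \cite{tem,ack}. For discrete sources, extra rounds of conversation can strictly lower the rate \cite{mi}. Causal ciphers were studied in \cite{km}, but for memoryless sources and without disclosure.

We show that none of the three obstacles affects the key rate, provided that the agents' observations are independent and Gaussian. Fix a causal linear controller with nondegenerate Gaussian noise, and allow real-valued public messages. Then the key needed to hide the trajectory is the common information of the local trajectories, up to a term sublinear in the horizon (Theorem~\ref{main}). If the controller is not fixed, the tradeoff between key, quadratic cost and log-loss is given to the same accuracy by a convex program, and is attained by linear Gaussian links (Theorem~\ref{lqg}). For one sensor that knows the past controls and one actuator, we also account for the bits sent (Theorem~\ref{rate}). This last result is exact for many parallel plants. It supplies the theorem on secure rate-limited control anticipated in \cite{sc}, for full disclosure and log-loss.

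The proof rests on a triangular factorization, which turns a noncausal Gaussian auxiliary variable into simultaneous causal messages. The trick is borrowed from the factorization of triangular operators \cite{shields}. We encrypt the messages by a measure-preserving shift, and analyze the shift by soft covering \cite{wyner,hayashi,hk}. The strong converse uses a Gaussian H\"older inequality \cite{cdp}. The idea of deriving strong converses from inequalities of this type appears in \cite{lccv}, and the exponential strong converse for Wyner's problem on finite alphabets is due to Yu and Tan \cite{yt}.

\section{Notation}

Logarithms are natural, and $x^+=\max(x,0)$. Differential entropy is denoted by $h$. Total variation distance $\|\cdot\|_{TV}$ takes values in $[0,1]$. We write $A\preceq B$ (or $A\prec B$) if $B-A$ is positive semidefinite (or definite). The transpose of $A$ is $A^\top$, and $\diag(A_1,\dots,A_m)$ is block diagonal.

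Every coordinate of a signal carries a time in $\{1,\dots,T\}$, and coordinates are listed in order of time. A superscript $t$ selects those with time at most $t$. A matrix acting between signals is \emph{causal} if an entry vanishes whenever its column is later than its row. In particular, a lower triangular matrix acting on one signal is causal.

\section{Main Result}

There are $m\ge2$ agents. At time $t$, agent $j$ observes a vector $W_{j,t}$ and then produces a vector $Y_{j,t}$. Either may be empty. The coordinates of $W=(W_1,\dots,W_m)$ are independent standard Gaussians. We call $\xi_j=(W_j,Y_j)$ the local trajectory of agent $j$, and set $\xi=(\xi_1,\dots,\xi_m)\in\R^n$.

This describes agents that each operate their own linear plant with independent Gaussian noise. The plants may be time-varying, unstable and partially observed. An agent subtracts the effect of its own controls from its measurements, and $W_j$ is the normalized innovation sequence of what remains. The states are then linear in $\xi$, up to a term independent of everything the agents see or do. So both secrecy and quadratic cost can be expressed through $\xi$.

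In a \emph{protocol}, the agents share a key $K$ that is uniform on $N$ values. They also have private and public randomness. These resources are independent of each other and of $W$. The agents broadcast finitely many messages in a fixed order, and messages may be real vectors. Each message or action is a function of the key, the public randomness, the earlier messages, and the agent's own observations and private randomness. The protocol is \emph{real-time} if everything done at step $t$ depends on $W$ only through $W^t$. The eavesdropper holds $M$, the record of all messages and public randomness.

Call an $n\times n$ matrix $\Si\succ0$ \emph{admissible} if $\Si_{WW}=I$ and $G:=\Si_{YW}$ is causal. The law $P_\xi=\No(0,\Si)$ is then that of $Y=GW+Z$, with $Z$ independent nondegenerate Gaussian noise. This covers every centralized causal linear controller with such noise, whatever its memory. Let $\Bl(\Si)$ be the set of matrices $\Ga=\diag(\Ga_1,\dots,\Ga_m)$, with one block per agent, such that $0\prec\Ga\preceq\Si$. Define
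\begin{equation}
C(\Si):=\min_{\Ga\in\Bl(\Si)}\frac12\log\frac{\det\Si}{\det\Ga}.\label{C}
\end{equation}
By the maximum entropy property of the Gaussian, this is the least $I(\xi;V)$ over variables $V$ that make $\xi_1,\dots,\xi_m$ conditionally independent. That is, it is Wyner's common information for $m$ variables \cite{lxc,og}. For $m=2$, it was shown in \cite{sc} that
\begin{equation}
C(\Si)=\frac12\sum_i\log\frac{1+\rho_i}{1-\rho_i},\label{scform}
\end{equation}
where $\rho_i$ are the canonical correlations of $\xi_1$ and $\xi_2$.

\begin{theorem}\label{main}
Let $\Si$ be admissible and let $0<\tau\le n$.
\begin{itemize}
\item[(a)] If $\log N\ge C(\Si)+\tau$, there is a real-time protocol with $\xi\sim\No(0,\Si)$ exactly and
\begin{equation}
I(\xi;M)\le\frac{4n}{\tau}\,e^{-\tau^2/(8n)}.\label{ach}
\end{equation}
Each agent sends one real vector per step, which does not depend on the messages of the others.
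\item[(b)] If $\log N\le C(\Si)-\tau$, then the law $Q$ induced by any protocol, real-time or not, satisfies
\begin{equation}
\|Q_{\xi M}-P_\xi Q_M\|_{TV}\ge1-3e^{-\tau^2/(100mn)}.\label{conv}
\end{equation}
\end{itemize}
\end{theorem}

For a fixed network $n$ is proportional to $T$. The threshold is therefore located within $O(\sqrt{T\log T})$, uniformly over all plants and controllers.

Next, we let the agents choose the controller. As in \cite{rdss}, let the eavesdropper hold $M$ and predict each step of $\xi$ from the disclosed past. Her least total log-loss is the payoff $\Pi:=h(\xi|M)$. Put $h(\Si):=\frac12\log\det(2\pi e\Si)$ and
\begin{equation}
\Pi^*(\Si,\Ga):=\min\{h(\Si),\;h(\Ga)+\log N\}.
\end{equation}

\begin{theorem}\label{lqg}
\leavevmode
\begin{itemize}
\item[(a)] For every real-time protocol with $\E\|\xi\|^2<\infty$ and $\Pi>-\infty$, the matrix $\Si=\E[\xi\xi^\top]$ is admissible, and $\Pi\le\Pi^*(\Si,\Ga)$ for some $\Ga\in\Bl(\Si)$.
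\item[(b)] For every admissible $\Si$ and every $\Ga\in\Bl(\Si)$, there is a real-time protocol with $\xi\sim\No(0,\Si)$ and $\Pi\ge\Pi^*(\Si,\Ga)-\sqrt n-1$.
\end{itemize}
\end{theorem}

Quadratic costs are linear in $\Si$, and $\Pi^*$ is concave. So the best payoff of any nonlinear scheme, under quadratic cost constraints, is within $\sqrt n+1$ of the value of a convex program.

In the \emph{single loop}, agent 1 is a sensor with $\xi_1=W$, and agent 2 is an actuator with $\xi_2=Y$. We assume that the sensor knows the past controls, which lets it compute the innovations $W$. Accordingly, its messages at step $t$ may also depend on $Y^{t-1}$. Let $R$ be their expected total length in nats, when each is a word of a binary prefix code that may depend on the public randomness. Otherwise set $R=\infty$. Put $R(\Ga):=-\frac12\log\det\Ga_1$.

\begin{theorem}\label{rate}
In the single loop, the following hold.
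\begin{itemize}
\item[(a)] Theorem~\ref{lqg}(a) remains true, with a matrix $\Ga$ that also satisfies $R\ge R(\Ga)$.
\item[(b)] For every admissible $\Si$ and every $\Ga\in\Bl(\Si)$, there is a real-time protocol, in which only the sensor sends messages, with $\xi\sim\No(0,\Si)$ and
\begin{align}
R&\le R(\Ga)+\delta,\\
\Pi&\ge\Pi^*(\Si,\Ga)-\sqrt n-1-\delta,
\end{align}
where $\delta=T\left(\log(1+R(\Ga)/T)+4\right)$.
\end{itemize}
If $L$ independent copies of the plant are coded jointly and all quantities are counted per plant, then (a) holds with matrices of the size of one plant, and the error terms in (b) vanish as $L\to\infty$.
\end{theorem}

\subsection{Interpretation}

In the optimal scheme, each agent filters its observations, adds white noise and broadcasts the result under encryption. Every link is thus a Gaussian channel. The matrix $\Ga$ is the uncertainty about $\xi$ that would remain if the key were exposed. The key only has to cover the difference between $h(\Si)$ and $h(\Ga)$.

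For time-invariant loops the answer is explicit. Consider the fully observed plant and the controller
\begin{align}
X_t&=AX_{t-1}+BY_{t-1}+DW_t,\label{plant}\\
\mathsf P(q)Y&=\mathsf Q(q)X+Z,\label{ctrl}
\end{align}
started from rest. Here $D$ is invertible, $q$ is the unit delay and $Z$ is independent standard white Gaussian noise. The matrices $\mathsf P,\mathsf Q$ are real rational, with no poles in $|q|\le1$. We assume that the closed loop is stable, meaning that
\begin{equation}
\begin{pmatrix}I-qA&-qB\\-\mathsf Q(q)&\mathsf P(q)\end{pmatrix}
\ \text{is invertible for }|q|\le1.\label{stab}
\end{equation}
Let $\sigma_i(\omega)$ be the singular values of $\mathsf H(q):=\mathsf Q(q)(I-qA)^{-1}D$ at $q=e^{\mathrm i\omega}$, and let $\rho_i=\sigma_i/\sqrt{1+\sigma_i^2}$. Write
\begin{equation}
\langle f(\rho)\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}\sum_if(\rho_i(\omega))\,d\omega .
\end{equation}
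Let $\beta:=\sum_\mu(\log|\mu|)^+$, where $\mu$ runs over the eigenvalues of $A$ with multiplicity, and set
\begin{align}
R_\infty&:=\beta+\Big\langle\frac12\log\frac1{1-\rho^2}\Big\rangle,\\
C_\infty&:=\beta+\Big\langle\frac12\log\frac{1+\rho}{1-\rho}\Big\rangle.
\end{align}

\begin{corollary}\label{bode}
Assume \eqref{stab}, and consider real-time single-loop protocols that reproduce \eqref{plant}--\eqref{ctrl} exactly.
\begin{itemize}
\item[(a)] For one plant, unrestricted messages and $\frac1T\log N\to R_0$, the infimum of $\frac1TI(\xi;M)$ tends to $(C_\infty-R_0)^+$. If $R_0>C_\infty$, it is exponentially small in $T$.
\item[(b)] For $L\to\infty$ plants and $I(\xi;M)=o(L)$, let $R$ and $R_0$ be the rates per plant and per step. For each $\la\ge0$, the infimum of $\la R+R_0$ tends as $T\to\infty$ to its value at
\begin{align}
R&=R_\infty+\big\langle\tfrac12\log(1+\rho^2/u)\big\rangle,\label{t1}\\
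R_0&=R+\big\langle\tfrac12\log(1+u)\big\rangle,\label{t2}
\end{align}
where $u$ is the nonnegative root of $u^2=\rho^2(\la u+\la+1)$, and $\rho^2/u:=0$ at $\rho=0$.
\end{itemize}
\end{corollary}

The term $\beta$ is the minimum data rate for stabilization \cite{ne}, and $R_\infty$ is an information rate of the kind familiar from Bode-type bounds \cite{md}. Hiding the trajectory costs $\langle\log(1+\rho)\rangle$ more than $R_\infty$. As $\la\to\infty$, the communication rate falls to $R_\infty$ but the key rate diverges, unless $\mathsf Q=0$.

For example, let $X_t=aX_{t-1}+Y_{t-1}+W_t$ and $Y_t=-kX_t+\sigma Z_t$, with $|a-k|<1$ and $s=k^2/\sigma^2$. Then
\begin{equation}
C_\infty=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(\sqrt s+\sqrt{s+|1-ae^{\mathrm i\omega}|^2}\Big)d\omega .
\end{equation}
For $|a|\ne1$ and small $s$, the key rate exceeds $\beta$ by order $\sqrt s$, while $R_\infty$ exceeds it only by order $s$.

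We do not treat correlated observations, or a sensor that is ignorant of past controls. Nor do we treat a prescribed leaked process, like the variable $U$ of \cite{sc}. The choice of log-loss matters, since Gaussian variables are suboptimal for a squared-error payoff even without memory \cite{scp}.

\section{Proof}

\subsection{Triangularization}

The natural auxiliary variable for \eqref{C} depends on the whole future of $W$. The following lemma rewrites it in causal form. Let $G_{ij}$ be the block of $G$ that maps $W_j$ to $Y_i$.

\begin{lemma}\label{tri}
Let $\Si$ be admissible, and let $\Ga\in\Bl(\Si)$ satisfy $\Ga\prec\Si$. There are invertible lower triangular matrices $F_j$, matrices $H_j$, and centered Gaussian vectors $V_0,N_j,E_j$, independent of each other and of $W$, with the following property. If
\begin{align}
V_j&=F_jW_j+N_j,\label{link}\\
Y_i&=G_{ii}W_i+\sum_{j\ne i}G_{ij}F_j^{-1}V_j\notag\\
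&\qquad+V_{0,i}+H_iN_i+E_i,\label{act}
\end{align}
then $\xi\sim\No(0,\Si)$, the vector $V=(V_0,V_1,\dots,V_m)\in\R^n$ is nondegenerate, and $\Cov(\xi|V)=\Ga$. Here $V_0$ has the size of $Y$, and $V_{0,i}$ is its $i$-th block.
\end{lemma}

\begin{proof}
Write $\xi$ as the sum of independent vectors $(\hat W,\hat Y)\sim\No(0,\Si-\Ga)$ and $(\tilde W,\tilde Y)\sim\No(0,\Ga)$. Let $P_j=\Cov(\tilde W_j)$, so that $0\prec P_j\prec I$. Since $\Cov(W)=I$, the matrix $\Cov(\hat W)=\diag(I-P_1,\dots,I-P_m)$ is block diagonal. Set
\begin{equation}
V_0=\hat Y-\E[\hat Y|\hat W],\qquad E_j=\tilde Y_j-\E[\tilde Y_j|\tilde W_j].
\end{equation}
Then all of the vectors $\hat W_j,\tilde W_j,E_j$ and $V_0$ are mutually independent.

The matrix $P_j^{-1}-I$ is positive definite. Let $F_j^{-1}$ be the lower triangular Cholesky factor of its inverse, so that $P_j^{-1}-I=F_j^\top F_j$. Define $V_j=F_j^{-\top}P_j^{-1}\hat W_j$. Then
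\begin{align}
\E[V_jW_j^\top]&=F_j^{-\top}(P_j^{-1}-I)=F_j,\\
\E[V_jV_j^\top]&=F_jP_j^{-1}F_j^{-1}=I+F_jF_j^\top.
\end{align}
Hence $N_j:=V_j-F_jW_j$ is standard Gaussian and independent of $W_j$. The pair $(W_j,N_j)$ is an invertible linear function of $(\hat W_j,\tilde W_j)$, which gives the claimed independence. Also $V$ is an invertible linear function of $(\hat W,\hat Y)$, so it is nondegenerate and $\Cov(\xi|V)=\Ga$.

By construction, $Y_i-V_{0,i}-E_i$ is linear in $(\hat W,\tilde W_i)$. It can thus be written as
\begin{equation}
H_{ii}W_i+H_iN_i+\sum_{j\ne i}H_{ij}V_j .
\end{equation}
Taking conditional expectations given $W$, we find $H_{ii}=G_{ii}$ and $H_{ij}F_j=G_{ij}$ for $j\ne i$. This is \eqref{act}.
\end{proof}

The matrices $F_j$, $G_{ii}$ and $G_{ij}F_j^{-1}$ are causal. The matrix $H_i$ need not be, but agent $i$ can draw all of $N_i$ and $E_i$ before the run begins.

\subsection{Achievability Proof}

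Assume for now that $\Ga\prec\Si$. The information density of $(\xi,V)$ in Lemma~\ref{tri} is
\begin{equation}
\imath=J+\tfrac12(\chi-\chi'),\qquad J:=h(\Si)-h(\Ga),
\end{equation}
where $\chi=\xi^\top\Si^{-1}\xi$, and $\chi'=\tilde\xi^\top\Ga^{-1}\tilde\xi$ with $\tilde\xi=\xi-\E[\xi|V]$. Each of $\chi,\chi'$ is chi-squared with $n$ degrees of freedom.

\begin{lemma}\label{cipher}
For every $N$, there is a real-time protocol that implements \eqref{link}--\eqref{act} and satisfies
\begin{equation}
I(\xi;M)\le\E\log\left(1+e^{\imath}/N\right).\label{soft}
\end{equation}
\end{lemma}

\begin{proof}
The vectors $V_0,\dots,V_m$ are independent. Whiten each of them by a lower triangular matrix, and apply the standard Gaussian distribution function to every coordinate. This gives $U=(U_0,\dots,U_m)$, uniform on the torus $(\R/\mathbb Z)^n$. Both the map $V_j\mapsto U_j$ and its inverse are causal.

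Fix points $c(1),\dots,c(N)$ of the torus, and let
\begin{equation}
M=U+c(K)\pmod 1.
\end{equation}
Then $M$ is uniform and independent of $K$. Take its block $M_0$ to be the public randomness, from which every agent obtains $V_0$ at the start. Agent $j$ broadcasts each coordinate of $M_j$ at the time of that coordinate. All agents then know $V_1^t,\dots,V_m^t$ at step $t$, and can evaluate \eqref{act}.

Let $g(\xi,\cdot)$ be the density of $U$ given $\xi$, so that $g(\xi,U)=e^\imath$. We have
\begin{equation}
I(\xi;M)=\E\log\frac1N\sum_{k=1}^Ng\big(\xi,U+c(K)-c(k)\big).
\end{equation}
Now draw the $c(k)$ independently and uniformly. Given $(\xi,U,K,c(K))$, each term with $k\ne K$ has mean one. By Jensen's inequality, \eqref{soft} holds on average, and so it holds for some choice of the points.
\end{proof}

\emph{Theorem~\ref{main}(a).} Multiply the minimizer of \eqref{C} by a scalar slightly below one, so that $\Ga\prec\Si$ and $J\le C(\Si)+\tau/6$. For $0<s\le1/4$ we have $\log(1+x)\le x^s/s$. By the Cauchy--Schwarz inequality,
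\begin{equation}
\E\,e^{s(\chi-\chi')/2}\le(1-4s^2)^{-n/4}\le e^{4ns^2/3}.
\end{equation}
Thus \eqref{soft} is at most $s^{-1}\exp(-5s\tau/6+4ns^2/3)$. The choice $s=\tau/(4n)$ gives \eqref{ach}.

\emph{Theorem~\ref{lqg}(b).} Use $\log(1+e^x)\le x^++\log2$. Since $\imath-J$ has mean zero,
\begin{equation}
\E(\imath-J)^+=\tfrac14\E|\chi-\chi'|\le\tfrac12\E|\chi-n|\le\sqrt{n/2}.
\end{equation}
Therefore $\Pi=h(\Si)-I(\xi;M)$ satisfies
\begin{align}
\Pi&\ge h(\Si)-(J-\log N)^+-\sqrt{n/2}-\log2\notag\\
&=\Pi^*(\Si,\Ga)-\sqrt{n/2}-\log2.\label{pay}
\end{align}
This is strictly better than the stated bound. So the case $\Ga\preceq\Si$ follows by shrinking $\Ga$ slightly.

\emph{Theorem~\ref{rate}(b).} We compress the ciphertext with the strong functional representation lemma \cite{sfrl}, as is done for unencrypted control in \cite{ack}. For any pair $(\Omega,M')$ with finite mutual information $I$, that lemma provides $S$ independent of $\Omega$ such that $M'$ is a function of $(\Omega,S)$ and, in bits, $H(M'|S)\le I+\log_2(I+1)+4$. Add one bit for a prefix code and convert to nats. Both $H(M'|S)$ and the expected length are then at most $I+\log(1+I)+3.9$.

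Again assume $\Ga\prec\Si$, and start from the protocol of Lemma~\ref{cipher}. The sensor has no actions, so it need not draw $N_1$ in advance. It only has to produce its ciphertext $M_{1,t}$ at step $t$ with the correct law given $\Omega_t:=(K,W^t,M_1^{t-1})$. As $M_{1,t}$ is independent of $(K,M_1^{t-1})$,
\begin{equation}
I_t:=I(\Omega_t;M_{1,t})=I(W;V_{1,t}|V_1^{t-1}).
\end{equation}
Hence $\sum_tI_t=I(W;V_1)=R(\Ga)$. Apply the lemma at each step, with independent public variables $S=(S_1,\dots,S_T)$. This preserves the joint law of $(K,W,E_2,M)$, and hence that of $(\xi,M)$. By concavity of the logarithm, both $R$ and $\sum_tH(M_{1,t}|S_t)$ are at most $R(\Ga)+\delta'$, where $\delta'=\delta-T/10$.

The eavesdropper now holds $(M,S)$. Let $\Theta=(K,W,E_2)$. Since $\Theta$ is independent of $(M_0,S)$,
\begin{equation}
I(\Theta;M,S)\le\sum_tH(M_{1,t}|S_t)\le R(\Ga)+\delta'.
\end{equation}
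On the other hand, $I(\Theta;M)=I(W;V)=R(\Ga)$. As $\xi$ is a function of $(\Theta,M)$, we get $I(\xi;S|M)\le I(\Theta;S|M)\le\delta'$. So the payoff in \eqref{pay} drops by at most $\delta'$. The remaining slack again lets us pass to $\Ga\preceq\Si$.

For $L$ plants, use $L$ diagonal copies of $\Si$ and $\Ga$. For fixed $T$ the error terms are $O(\sqrt L)$.

\subsection{Converse Proof}

We begin with the usual rectangle property of protocols. Let $\Xi_j$ consist of $W_j$ and the private randomness of agent $j$. The $\Xi_j$ are independent given the key and the public randomness. Given these and the earlier messages, the next message is a function of a single $\Xi_j$, so conditioning on it alters only one factor of the product law. By induction,
\begin{equation}
\xi_1,\dots,\xi_m\ \text{are independent given }(K,M).\label{rect}
\end{equation}

To exploit \eqref{rect} when the target law is only roughly approximated, we need the following bound on product densities.

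\begin{lemma}\label{bl}
Let $\La\succeq0$ be an $n\times n$ matrix whose $m$ diagonal blocks are identities, and let $0<\theta<1/m$. Let $f(x)=\prod_jf_j(x_j)$, where $f_j\ge0$ and $\int f_j\le1$. Then
\begin{equation}
\int f(x)^{1-\theta}\exp\Big(-\frac{\theta\,x^\top\La x}{2(1-\theta m)}\Big)dx\le(2\pi)^{n\theta/2}.
\end{equation}
\end{lemma}

\begin{proof}
We use \cite[Theorem 1]{cdp}. If a centered Gaussian vector $(\zeta_1,\dots,\zeta_m)$ has covariance $\Psi\preceq p\diag(\Psi_{11},\dots,\Psi_{mm})$, then
\begin{equation}
\E\prod_jg_j(\zeta_j)\le\prod_j\big(\E\,g_j(\zeta_j)^p\big)^{1/p}
\end{equation}
for all measurable $g_j\ge0$.

The hypotheses give $\La\preceq mI$. So $\Psi:=(I-\theta\La)/(1-\theta)$ is positive definite, has identity diagonal blocks, and meets the condition with $p=1/(1-\theta)$. Take $g_j=(f_j/\varphi_j)^{1-\theta}$, where $\varphi_j$ is the standard Gaussian density. The inequality becomes
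\begin{equation}
\int f(x)^{1-\theta}e^{-x^\top\La'x/2}dx\le(2\pi)^{n\theta/2}\sqrt{\det\Psi},
\end{equation}
where
\begin{equation}
\La'=\Psi^{-1}-(1-\theta)I=(1-\theta)\theta\La(I-\theta\La)^{-1}.
\end{equation}
Finally, $\La'\preceq\theta\La/(1-\theta m)$, and $\det\Psi\le1$ because $\tr\Psi=n$.
\end{proof}

\emph{Theorem~\ref{main}(b).} Write $C=C(\Si)$, and let $\Ga$ attain \eqref{C}. That program is convex and strictly feasible. Its optimality conditions give a multiplier $\La\succeq0$ with $\La_{jj}=\Ga_j^{-1}$ and $\La(\Si-\Ga)=0$. Replace each $\xi_j$ by $\Ga_j^{-1/2}\xi_j$, which preserves \eqref{rect} and total variation. We then have
\begin{equation}
\La_{jj}=I,\qquad\La\Si=\La,\qquad\tfrac12\log\det\Si=C.
\end{equation}
Define
\begin{equation}
\mathcal T=\{x:\ x^\top\Si^{-1}x\ge n-\tfrac\tau4,\ \ x^\top\La x\le n+\tfrac\tau4\}.
\end{equation}
Under $P_\xi$, each of the two forms is a weighted sum of independent squared standard Gaussians, with mean $n$. The weights of the first are all one. Those of the second are the eigenvalues of $\La\Si=\La$, which lie in $[0,m]$ and have sum of squares at most $mn$. By \cite[Lemma 1]{lm}, such a sum with weight vector $w$ deviates from its mean in a given direction by $2\|w\|_2\sqrt y+2\|w\|_\infty y$ with probability at most $e^{-y}$. For $y=\tau^2/(100mn)$, this deviation is at most $\tau/5+\tau/50<\tau/4$. Hence $P_\xi(\mathcal T^c)\le2e^{-y}$.

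On $\mathcal T$, the density $p$ of $P_\xi$ is at most
\begin{equation}
p_*:=(2\pi)^{-n/2}e^{-C-n/2+\tau/8}.
\end{equation}
Fix a value of $M$. By \eqref{rect}, $Q_{\xi|M}$ is a mixture of at most $N$ product laws, with weights $\pi_k$. Let $f^{(k)}$ be the density of the absolutely continuous part of the $k$-th law. It is a product of the kind in Lemma~\ref{bl}. Take $\theta=\tau/(4mn)$. Then
\begin{align}
&1-\|Q_{\xi|M}-P_\xi\|_{TV}=\int\min\Big(p,\sum_k\pi_kf^{(k)}\Big)\notag\\
&\quad\le2e^{-y}+p_*^\theta\sum_k\pi_k^{1-\theta}\int_{\mathcal T}\big(f^{(k)}\big)^{1-\theta}\notag\\
&\quad\le2e^{-y}+\Big(p_*N(2\pi)^{n/2}\exp\frac{n+\tau/4}{2(1-\theta m)}\Big)^{\theta}.\label{over}
\end{align}
The second line uses $\min(a,b)\le a^\theta b^{1-\theta}$. The third uses Lemma~\ref{bl} and $\sum_k\pi_k^{1-\theta}\le N^\theta$. Since $\tau\le n$, we have $(1-\theta m)^{-1}\le1+\tau/(3n)$, so that
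\begin{equation}
\frac{n+\tau/4}{2(1-\theta m)}\le\frac n2+\frac\tau3 .
\end{equation}
The last term of \eqref{over} is therefore at most
\begin{equation}
e^{\theta(-\tau+\tau/8+\tau/3)}\le e^{-\tau^2/(8mn)}\le e^{-y}.
\end{equation}
Averaging over $M$ proves \eqref{conv}.

\emph{Theorem~\ref{lqg}(a).} Let $\Ga=\E[\Cov(\xi|K,M)]\preceq\Si$. It is block diagonal by \eqref{rect}. The maximum entropy property gives $\Pi\le h(\Si)$, and
\begin{equation}
\Pi\le h(\xi|K,M)+\log N\le h(\Ga)+\log N.\label{me}
\end{equation}
In particular $\Ga\succ0$. An action is independent of all later observations, so $\Si_{YW}$ is causal and $\Si$ is admissible.

\emph{Theorem~\ref{rate}(a).} Since the sensor may use past controls, \eqref{rect} can fail. However, the rectangle argument still applies if each $Y_t$ is regarded as a message. Let $\mathcal F_t$ comprise the key, the public randomness, $Y^{t-1}$ and all messages sent before $Y_t$ is produced. Then $Y_t$ is independent of $W$ given $\mathcal F_t$. Set
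\begin{equation}
\tilde W=W-\E[W|K,M,Y],\qquad\tilde Y_t=Y_t-\E[Y_t|\mathcal F_t].
\end{equation}
By the chain rule,
\begin{align}
h(\xi|K,M)&\le h(W|K,M,Y)+\sum_th(Y_t|\mathcal F_t)\notag\\
&\le h(\Cov\tilde W)+\sum_th(\Cov\tilde Y_t).\label{chain}
\end{align}
As $\Pi>-\infty$, these covariances are positive definite.

The vectors $\tilde W,\tilde Y_1,\dots,\tilde Y_T$ are mutually uncorrelated. Moreover, $W$ is uncorrelated with each $\tilde Y_t$, and $Y$ is uncorrelated with $\tilde W$. Also $\E[Y_s\tilde Y_t^\top]$ vanishes for $s<t$, and equals $\Cov\tilde Y_t$ for $s=t$. So the orthogonal projection of $(W,Y)$ onto the span of these vectors is $(\tilde W,\Phi\tilde Y)$, where $\Phi$ is block lower triangular with identity diagonal blocks. Its covariance is
\begin{equation}
\Ga:=\diag\big(\Cov\tilde W,\ \Phi\Cov(\tilde Y)\Phi^\top\big)\preceq\Si .
\end{equation}
The right side of \eqref{chain} equals $h(\Ga)$, so \eqref{me} holds. Admissibility and $\Pi\le h(\Si)$ follow as before.

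Next, expand $I(W;K,M,Y)$ in chronological order. The key and the public randomness contribute nothing. Neither do the messages and actions of the actuator, by the rectangle property. Each message of the sensor contributes at most its expected length. Thus
\begin{equation}
R\ge I(W;K,M,Y)\ge h(W)-h(\Ga_1)=R(\Ga).
\end{equation}

For $L$ plants, apply this argument to the combined plant. Then average, over the plants, the corresponding principal submatrices of $\Si$ and of $\Ga$. The averages satisfy the same constraints and give the same cost per plant. By Fischer's inequality and the concavity of $\log\det$, the log-determinants of $\Si$, $\Ga$ and $\Ga_1$ per plant can only increase. So the inequalities persist.

\subsection{The Stationary Limit}

It remains to prove Corollary~\ref{bode}. For a matrix power series $\mathsf S(q)$, let $\mathsf S_T$ be the block lower triangular Toeplitz matrix of its action on $T$ steps from rest. The map $\mathsf S\mapsto\mathsf S_T$ respects products. Eliminating $X$ from \eqref{plant}--\eqref{ctrl} gives
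\begin{equation}
\big(\mathsf P-q\,\mathsf Q(I-qA)^{-1}B\big)_T\,Y=\mathsf H_TW+Z.
\end{equation}
The matrix on the left has a causal inverse, because $\mathsf P(0)$ is invertible by \eqref{stab}. So $\Si$ is admissible, and $Y$ is linearly equivalent to $\mathsf H_TW+Z$. Put
\begin{equation}
\mathsf S(q)=\begin{pmatrix}D^{-1}(I-qA)\\ \mathsf Q(q)\end{pmatrix}.
\end{equation}
Apart from zeros, the squared canonical correlations $\rho_{T,i}^2$ of $W$ and $Y$ are the generalized eigenvalues of $\mathsf Q_T^\top\mathsf Q_T$ relative to $\mathsf S_T^\top\mathsf S_T$. Also,
\begin{equation}
I(W;Y)=\tfrac12\log\det(\mathsf S_T^\top\mathsf S_T)+T\log|\det D|.\label{mi}
\end{equation}

By \eqref{stab}, $\mathsf S$ has a rational left inverse with no poles in $|q|\le1$. Hence the singular values of $\mathsf S_T$ and of $\mathsf S(e^{\mathrm i\omega})$ lie in a fixed compact subset of $(0,\infty)$.

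Let $\mathsf S_T^\circ$ be the block circulant matrix giving the steady-state response of $\mathsf S$ to inputs of period $T$. The Fourier transform reduces it to the values of $\mathsf S$ at the $T$-th roots of unity. Its output differs from that of $\mathsf S_T$ only through the initial state. So the two matrices agree on a subspace whose codimension is at most the state dimension of $\mathsf S$. By the Courant--Fischer principle, passing from one to the other changes the number of singular values above any level by $O(1)$. The same is true of the generalized eigenvalues. Convergence of Riemann sums now gives
\begin{equation}
\frac1T\sum_if(\rho_{T,i})\to\langle f(\rho)\rangle\label{szego}
\end{equation}
for every continuous $f$ on $[0,1]$ with $f(0)=0$. In the same way, \eqref{mi} shows that $\frac1TI(W;Y)$ tends to the average over the unit circle of
\begin{equation}
\tfrac12\log\det(I+\mathsf H^*\mathsf H)+\log|\det(I-qA)|.
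\end{equation}
By Jensen's formula, the second term has average $\beta$. Hence $\frac1TI(W;Y)\to R_\infty$.

From \eqref{scform} we have $C(\Si)=I(W;Y)+\sum_i\log(1+\rho_{T,i})$, so that $\frac1TC(\Si)\to C_\infty$ by \eqref{szego}. When the law of $\xi$ is exact, $I(\xi;M)=h(\Si)-\Pi$. Part (a) thus follows from Theorems~\ref{rate}(a), \ref{lqg}(b) and \ref{main}(a).

For part (b), Theorem~\ref{rate} identifies the infimum of $T(\la R+R_0)$ with
\begin{equation}
\min_{\Ga\in\Bl(\Si)}\ \la R(\Ga)+h(\Si)-h(\Ga).
\end{equation}
This is the static problem solved in \cite[Theorem 1]{sc}. At its optimum, a canonical correlation $\rho>0$ contributes
\begin{equation}
\frac12\log\frac1{1-a}\quad\text{and}\quad\frac12\log\frac{1-\rho^2}{(1-a)(1-b)}
\end{equation}
to the communication and the key respectively, where $a=u/(\la+1)$ and $b=\rho^2/a$. The equation for $u$ yields
\begin{equation}
1-\rho^2=(1-a)(1+\rho^2/u)=(1-b)(1+u).
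\end{equation}
So the communication exceeds $I(W;Y)$ by the sum of the terms $\frac12\log(1+\rho^2/u)$, and the key exceeds the communication by the sum of the terms $\frac12\log(1+u)$. Both are continuous functions of $\rho\in[0,1]$ that vanish at zero. Applying \eqref{szego} gives \eqref{t1}--\eqref{t2}.\hfill$\square$

\end{document}
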